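\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\CIre}{\mathrm{CI}^{\mathrm{re}}}
\newtheorem{theorem}{Theorem}

\title{\textbf{A short proof of coverage for resampling-based inference after causal discovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for a causal effect can undercover when the adjustment set is read from an estimated graph. Chang, Guo and Malinsky address this by running the PC-algorithm many times, with perturbed test statistics and a shrinking threshold, and reporting the union of the resulting intervals. Their main theorem states that the union has asymptotically valid coverage. Existing arguments show that one of the many runs recovers the true equivalence class. We give a proof that looks only at the first run. As the threshold shrinks, this run deletes no edge with probability tending to one, and one orientation of the complete graph provides a valid adjustment set. The only estimate required is that the standard normal density is less than one half. The proof gives a slightly higher coverage bound, and it needs neither faithfulness, nor a lower bound on the threshold, nor any assumption on the test statistics.
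\end{abstract}

\section{Introduction}\label{sec1}

When the causal structure of a system is unknown, an analyst may estimate it with a constraint-based method such as the PC-algorithm \citep{spirtes} and then adjust for the parents of the exposure in each graph of the estimated equivalence class \citep{maathuis}. The usual intervals ignore the selection step, and they may be centered on the wrong quantity if the selected class is wrong. \citet{gradu} correct for selection when the target is defined by the selected graph. \citet{chang} target the effect in the true graph. They add Gaussian noise to the test statistics, run the PC-algorithm $M$ times, and combine the intervals from all runs that yield a valid graph.

In this paper, we give a short proof of their main result, the asymptotic coverage of the combined interval \citep[Theorem~2]{chang}. We keep their procedure, tuning constants and order of limits, and we use a subset of their assumptions.

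The earlier arguments go through recovery of the true graph. The original proof, which builds on \citet{xie} and \citet{guo}, first shows that in some run all perturbed statistics are simultaneously close to their population values. This takes a Bonferroni bound on the estimation errors, a lower bound on the Gaussian measure of a small cube, and a balance between the size of the cube and $M$. The proof then excludes both types of testing error in that run, and appeals to faithfulness and the correctness of the PC-algorithm. The work closest to ours is that of \citet{kang}, who analyze the same procedure for Gaussian data and general thresholds. Their Lemma~1 bounds the chance of an error-free run from below by a product of univariate normal probabilities, and it is the most direct form of the recovery argument that we know. It still relies on the Bonferroni event, on a separate treatment of true and false null hypotheses, on repetition over runs, and on faithfulness and the correctness of the PC-algorithm.

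Our proof uses none of these steps, because coverage does not require the true graph. A supergraph is enough, and a small threshold produces one in a single run. It is known that supergraphs give valid adjustment sets \citep{peters}, and \citet{malinsky} uses this fact to argue for graph selection that errs toward dense graphs. It is also familiar that a union of intervals covers whenever one fixed member does; see \citet[Proposition~2]{zhao} for unions over candidate graphs. \citet{kang} note that a shrinking threshold admits spurious edges, which is a drawback when the goal is to learn the graph. Our contribution is the observation that these facts, together with a bound on the normal density, prove the coverage theorem. As a separate supplement, we give a short proof that some run also recovers the true equivalence class.

\section{Setup and preliminaries}\label{sec2}

\subsection{The causal graph and the target effect}\label{sec2.1}

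Let $G$ be the true causal directed acyclic graph (DAG) on $V=\{1,\dots,d\}$, with $d\ge2$ fixed. The data $\mathcal D$ are $n$ independent copies of $X=(X_1,\dots,X_d)\sim P$. We write $\Pa_a(G)$ for the parents of node $a$. If $P$ is Markov to $G$, then each variable is independent of its non-descendants given its parents.

We fix an exposure $i$ and a temporally later outcome $j$. The nodes are grouped into known temporal tiers, possibly only one. As in \citet{chang}, the temporal information is correct: no edge of $G$ points to an earlier tier, and $j$ is neither in an earlier tier than $i$ nor an ancestor of $i$. We may therefore fix a linear order $\prec$ on $V$ such that
\begin{equation}\label{eq:order}
\text{edges of $G$ point forward,}\qquad \text{earlier tiers come first,}\qquad i\prec j.
\end{equation}
(List the tiers in turn, each in a topological order of $G$, and within the tier of $i$ put $i$ and its ancestors first.) The analyst does not need to know this order.

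For $A\subseteq V\setminus\{i\}$, let $\mu_A(u,x_A)=E[X_j\mid X_i=u,X_A=x_A]$. Given exposure levels $x$ and $x'$, each DAG $G'$ defines an adjustment functional
\[
\beta(G')=E\big[\mu_A(x,X_A)-\mu_A(x',X_A)\big],\qquad A=\Pa_i(G'),
\]
under the usual positivity and integrability conditions that make it well defined. For Gaussian $X$ and $x=x'+1$, this is the coefficient of $X_i$ in the regression of $X_j$ on $(X_i,X_A)$. The target is $\beta=\beta(G)$, which is the average causal effect of $X_i$ on $X_j$ \citep{pearl}.

\subsection{The PC-algorithm with temporal tiers}\label{sec2.2}

The algorithm starts from the complete undirected graph and tests hypotheses $X_a\ind X_b\mid X_S$ for currently adjacent pairs $(a,b)$. If a hypothesis is accepted, the edge $a-b$ is deleted and $S$ is recorded. The next test is determined by the previous answers. \citet{chang} use the schedule of \citet{colombo}, restricted by the tiers, but the schedule will not matter here, and the size of $S$ may be capped. We index tests by triples $l=(a,b,S)$ with $a\ne b$ and $S\subseteq V\setminus\{a,b\}$. There are
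\[
N=d(d-1)2^{d-2}
\]
such triples, and a run tests each at most once.

The remaining edges are then oriented. Edges between tiers point to the later tier. The collider rule turns $a-c-b$ into the v-structure $a\to c\leftarrow b$ if $a$ and $b$ are non-adjacent and $c$ is not in their recorded set. Finally, the four rules of \citet{meek} are applied. Rule R2 turns $a-b$ into $a\to b$ if $a\to c\to b$ for some $c$. Of rules R1, R3 and R4, we need to know only that each requires a pair of non-adjacent nodes.

An output \emph{represents} a DAG if it has the same adjacencies and v-structures as that DAG and all of its arrowheads agree with it. An output is \emph{valid} if it represents some DAG, which excludes bi-directed edges and directed cycles.\footnote{\citet{chang} call such an output a valid completed partially directed acyclic graph (CPDAG); in their usage it may carry orientations forced by the tiers. One could insist that a valid output be exactly the CPDAG of some DAG, refined by the tiers and Meek's rules. The outputs used in our proofs meet this stricter requirement too.}

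\section{The resampling-based confidence interval}\label{sec3}

We now recall the two steps of the procedure of \citet{chang}. Let $1-\gamma$ be the nominal level, fix $0<\nu<\min(\gamma,1/2)$, and let $z_\alpha$ be the upper $\alpha$-quantile of $N(0,1)$.

\subsection{Step 1: Perturbed runs and screening}

Each test $l$ is based on an estimate $\widehat\psi_l$ of a measure of conditional association $\psi_l$, such as a Fisher-transformed partial correlation, with standard error $\sigma_l>0$. Put $T_l=\widehat\psi_l/\sigma_l$. In run $m\in\{1,\dots,M\}$, the estimate is replaced by $\widehat\psi_l+\sigma_l\xi_l^{[m]}$, where the $\xi_l^{[m]}$ are standard normal and independent of each other and of $\mathcal D$.\footnote{We regard the noise as drawn in advance for all triples. If an implementation reuses one perturbed statistic for $(a,b,S)$ and $(b,a,S)$, identify these two triples; the proofs are unchanged.} The run accepts hypothesis $l$ if and only if
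\begin{equation}\label{eq:accept}
|T_l+\xi_l^{[m]}|\le t,\qquad t=\tau(M)\,z_{\nu/2L}.
\end{equation}
Here $L=\binom d2(\Delta+1)$, where $\Delta$ is the maximum degree of $G$, and the shrinkage factor $\tau(M)>0$ may also depend on $n$. Let $\widehat C^{[m]}$ be the output of run $m$, and let $\mathcal M$ be the set of runs whose output is valid.

\subsection{Step 2: Union of intervals}

For a DAG $G'$, let $\hat\beta(G')$ be an estimator of $\beta(G')$ computed from $\mathcal D$, with standard error $\sigma_\beta(G')$ and estimated standard error $\hat\sigma_\beta(G')$. Let $\CI(G')$ be the open interval with endpoints $\hat\beta(G')\pm z_{(\gamma-\nu)/2}\,\hat\sigma_\beta(G')$. The procedure reports
\[
\CIre=\bigcup_{m\in\mathcal M}\ \bigcup_{G'\text{ represented by }\widehat C^{[m]}}\CI(G').
\]

\section{Theoretical results}\label{sec4}

This section states the coverage theorem and compares its assumptions with the original ones. Appendix~1 contains the proofs.

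\begin{theorem}\label{thm1}
Suppose that
\begin{enumerate}
\item $P$ is Markov to $G$;
\item for each $n$, the threshold $t=\tau(M)z_{\nu/2L}$ tends to $0$ as $M\to\infty$;
\item for every DAG $G'$, as $n\to\infty$,
\[
\frac{\hat\beta(G')-\beta(G')}{\sigma_\beta(G')}\to_d N(0,1)\qquad\text{and}\qquad\frac{\hat\sigma_\beta(G')}{\sigma_\beta(G')}\to_p1.
\]
\end{enumerate}
Then
\[
\liminf_{n\to\infty}\,\liminf_{M\to\infty}\,\Prob(\beta\in\CIre)\ \ge\ 1-\gamma+\nu .
\]
\end{theorem}

Theorem~\ref{thm1} contains Theorem~2 of \citet{chang}, which obtains the bound $1-\gamma$ from Assumptions 1--3 and three further conditions. The first is that $P$ is faithful to $G$. The second is that each $\psi_l$ vanishes under the corresponding conditional independence and satisfies
\begin{equation}\label{eq:tail}
\limsup_{n\to\infty}\Prob\big(|\widehat\psi_l-\psi_l|/\sigma_l\ge z_{\alpha/2}\big)\le\alpha,\qquad 0<\alpha<1.
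\end{equation}
The third, with $\phi$ denoting the standard normal density, is
\begin{equation}\label{eq:err}
t\ \ge\ err_n(M,\nu):=\frac12\left(\frac{2\log n}{c(\nu)M}\right)^{1/L},\qquad c(\nu)=\phi(z_{\nu/2L})^L .
\end{equation}

The proof applies Assumption~3 to a single graph, the complete DAG $G^+$ whose edges follow the order $\prec$. It also covers variants of the procedure that replace the parents of the exposure in each DAG by another valid adjustment set. Indeed, $P$ is Markov to $G^+$, so all adjustment sets that are valid in $G^+$ define the same functional $\beta(G^+)$.

The original proof has a by-product that ours does not: some run recovers the true equivalence class, with asymptotic probability at least $1-\nu$. The next result, which is not used for Theorem~\ref{thm1}, restores this conclusion and raises the probability to one. Let $C$ be the output of the \emph{oracle run}, in which $(a,b,S)$ is accepted exactly when $S$ d-separates $a$ and $b$ in $G$.

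\begin{theorem}\label{thm2}
Suppose that Assumption~2 and \eqref{eq:err} hold, and that $T_{(a,b,S)}$ is bounded in probability as $n\to\infty$ whenever $S$ d-separates $a$ and $b$ in $G$. Then
\[
\lim_{n\to\infty}\,\liminf_{M\to\infty}\,\Prob\big(\widehat C^{[m]}=C\text{ for some }m\le M\big)=1 .
\]
\end{theorem}

The boundedness condition holds under the assumptions of \citet{chang}: d-separation gives $\psi_l=0$ by the Markov property, and \eqref{eq:tail} then applies to $T_l$. The proof uses a product bound like that of \citet[Lemma~1]{kang}, restricted to the tests of the oracle run.

The standard correctness theorem for the PC-algorithm says that $C$ is valid and represents $G$ \citep{spirtes,meek}. Hence, under the conditions of Theorem~\ref{thm2}, $\CIre$ contains $\CI(G)$ with probability tending to one in the same iterated limit. With these additional conditions, the bound $1-\gamma+\nu$ therefore persists if Assumption~3 is known only for $G'=G$, or if the screening step is changed to discard dense graphs while keeping $C$.

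\section{Discussion and future work}\label{sec5}

The proof of Theorem~\ref{thm1} shows what the coverage guarantee rests on. When $M\to\infty$ before $n\to\infty$, the reported set contains, with probability tending to one, the interval of every complete DAG that respects the tiers. This would remain true if the statistics $T_l$ carried no information about the graph. Coverage in this order of limits should therefore not be read as evidence that the discovery step is accurate.

Our analysis has two limitations. First, the finite-sample bound \eqref{eq:main} below is informative only if $Nt<1$. A typical simulation in \citet{chang} has $d=10$ and $t\approx0.04$, so the bound does not explain the coverage observed there. Second, we give no upper bound on the length of $\CIre$. Their Theorem~3, on agreement with the oracle interval, is a separate statement proved with a growing threshold, and we do not revisit it. It would be useful to know how often a run returns a supergraph of $G$ at moderate thresholds, since this may explain why small values of $M$ suffice in practice.

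\section*{Appendix 1: Proofs}

\subsection*{Proof of Theorem~\ref{thm1}}

\begin{proof}
Let $G^+$ be the complete DAG with $a\to b$ whenever $a\prec b$. This graph is not random.

\medskip\noindent
\emph{The graph $G^+$ has the correct target.} Put $A=\Pa_i(G)$ and $W=\Pa_i(G^+)=\{a:a\prec i\}$. By \eqref{eq:order}, $W$ contains $A$ and contains neither $j$ nor any descendant of $i$ in $G$. Assumption~1 thus gives $X_i\ind X_{W\setminus A}\mid X_A$. By iterated expectation and then this independence, for $u\in\{x,x'\}$,
\[
\mu_A(u,X_A)=E\big[\mu_W(u,X_W)\mid X_i=u,X_A\big]=E\big[\mu_W(u,X_W)\mid X_A\big].
\]
Taking expectations gives $\beta=\beta(G^+)$.

\medskip\noindent
\emph{The first run represents $G^+$ with probability at least $1-Nt$.} The standard normal density is less than $1/2$, so $\Prob(|T_l+\xi_l^{[1]}|\le t\mid\mathcal D)\le t$ for each of the $N$ triples $l$. Thus, with probability at least $1-Nt$, the first run accepts no hypothesis and deletes no edge. In that case all nodes are adjacent, so the collider rule and rules R1, R3 and R4 do not apply. Rule R2 adds nothing, because the order of the tiers is transitive. The output is the complete graph with only the edges between tiers oriented. By \eqref{eq:order} it represents $G^+$, so it is valid and $\CI(G^+)\subseteq\CIre$.

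\medskip\noindent
Combining the two facts, for all $n$ and $M$,
\begin{equation}\label{eq:main}
\Prob(\beta\in\CIre)\ \ge\ \Prob\big(\beta(G^+)\in\CI(G^+)\big)-Nt .
\end{equation}
As $M\to\infty$, $Nt\to0$ by Assumption~2. The probability on the right does not depend on $M$, and it tends to $1-(\gamma-\nu)$ as $n\to\infty$ by Assumption~3 and Slutsky's lemma.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm2}}

\begin{proof}
The oracle run performs a non-random list of at most $N$ tests. Each acceptance deletes an edge, so at most $\binom d2\le L$ of these tests are accepted. A perturbed run whose statistics give the oracle's answers on this list makes the same sequence of decisions and returns $C$.

Fix $B>0$, and let $\mathcal E_B$ be the event that $|T_l|\le B$ for every test $l$ accepted by the oracle run. Given $n$, take $M$ so large that $t\le1/2$, and condition on data in $\mathcal E_B$. By \eqref{eq:accept}, a perturbed run reproduces each oracle rejection with probability at least $1-t\ge1/2$. It reproduces each oracle acceptance with probability at least $2t\phi(B+1)$, a number less than one. By independence and \eqref{eq:err}, each run returns $C$ with conditional probability at least
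\[
2^{-N}\{2t\phi(B+1)\}^L\ \ge\ \frac{\kappa\log n}{M},\qquad\text{where }\ \kappa=\frac{2^{1-N}\phi(B+1)^L}{c(\nu)}>0 .
\]
The runs are independent given the data, and $(1-p)^M\le e^{-Mp}$ for $p\in[0,1]$. Therefore
\[
\limsup_{M\to\infty}\Prob(\text{no run returns }C)\ \le\ \Prob(\mathcal E_B^c)+n^{-\kappa}.
\]
Let $n\to\infty$ and then $B\to\infty$. The right side vanishes because the finitely many statistics defining $\mathcal E_B$ are bounded in probability.
\end{proof}

\section*{Appendix 2: Remarks on the constant $L$}

Neither proof above uses the approximation result of \citet[Theorem~1]{chang}. We record a short derivation of it, which also shows how $L$ must be read there.

Let $U_l=(\widehat\psi_l-\psi_l)/\sigma_l$, $z=z_{\nu/2L}$ and $\varepsilon=err_n(M,\nu)$. The result states that, under \eqref{eq:tail}, some run has $\max_l|U_l+\xi_l^{[m]}|\le\varepsilon$ with probability at least $1-\nu$ in the iterated limit. Suppose that the maximum is over a fixed family of at most $L$ tests, as in the original proof. By a union bound, the event $\max_l|U_l|\le z$ has asymptotic probability at least $1-\nu$. Given data in this event, each run succeeds with probability at least
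\[
\{2\varepsilon\phi(z+\varepsilon)\}^L=\frac{2\log n}{M}\left\{\frac{\phi(z+\varepsilon)}{\phi(z)}\right\}^L\ \ge\ \frac{\log n}{M}
\]
for all large $M$. All runs then fail with conditional probability at most $1/n$, which proves the result.

The restriction to $L$ tests is necessary. For $L'>L$ independently perturbed statistics, the probability that some run succeeds is at most $M\varepsilon^{L'}$, which tends to zero as $M\to\infty$. However, $\binom d2(\Delta+1)$ does not always bound the number of tests. If $G$ is complete on ten nodes in one tier, then $L=450$, while the oracle run examines $45\cdot2^8=11520$ distinct hypotheses. In such cases the original route to coverage needs a larger $L$, such as the number of all triples, which is the choice of \citet{kang}. Theorems~\ref{thm1} and~\ref{thm2} hold with either definition, since the first does not depend on the value of $L$ and the second uses only $L\ge\binom d2$.

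\end{document}
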